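\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{theorem}[equation]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\numberwithin{equation}{section}
\newcommand{\D}{\mathbb D}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\dist}{dist}

\title[Uniqueness and de-noising on separated sequences]{A uniqueness theorem for the spaces $D_\alpha$, $\alpha<1$, and de-noising on separated sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A function from the Dirichlet-type space $D_\alpha$ is observed, with additive noise, at a hyperbolically separated sequence of points in the unit disk. We ask whether more points are needed than in the absence of noise. For $\alpha<1$ the answer is no. On every separated uniqueness set the function can be restored with probability one, provided the errors are centered and uncorrelated and their variances grow no faster than the reproducing kernel $K_\alpha(z,z)$. This follows from a new uniqueness theorem: if $\alpha<1$, the points $z_n$ are separated, and $\sum|f(z_n)|^2/K_\alpha(z_n,z_n)<\infty$ for some nonzero $f\in D_\alpha$, then they form a zero set for $D_\alpha$. The bound on the variances is sharp, and both statements fail for every $\alpha\ge1$.
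\end{abstract}

\maketitle

\section{Introduction}

This paper concerns uniqueness theorems in which $f\equiv0$ is deduced from the convergence of a series formed from the values $|f(z_n)|$. For bounded functions they were studied by S.~Ya.~Khavinson \cite{Kh} and others; see the survey \cite{EE}. A.~Vagharshakyan \cite{V} connected them with the problem of restoring $f$ from noisy values $f(z_n)+\xi_n$. For bounded functions in the Dirichlet-type space $D_\alpha$, $0\le\alpha<1$, he gave a sufficient condition: the points approach nontangentially each point of a set of positive Hausdorff $h$-content, where $h(t)=o(t\log\frac1t)$.

A sequence which determines $f$ from noisy values is certainly a uniqueness set. How much larger than a uniqueness set must it be? For $H^\infty$ the two notions differ, even among separated sequences; see \cite[Theorem 1.3]{ET} and \cite{LS}. We prove that \emph{for separated sequences in $D_\alpha$, $\alpha<1$, they coincide} (Theorem \ref{denoise}). The errors, assumed centered and uncorrelated, may even have variances of the order of the reproducing kernel $K_\alpha(z_n,z_n)$. The reason is Theorem \ref{main}: for $\alpha<1$, a separated sequence is a zero set for $D_\alpha$ as soon as
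\begin{equation}\label{small}
\sum_n\frac{|f(z_n)|^2}{K_\alpha(z_n,z_n)}<\infty
\end{equation}
for one nonzero $f\in D_\alpha$. By Theorem \ref{sharp}, no radial function of larger order can replace the kernel. Moreover, the result fails for $\alpha\ge1$, and for every weighted subspace of $H^2$ whose weight grows more slowly than all powers.

For $f=1$, \eqref{small} is the condition of Shapiro and Shields \cite{SS}, which is sufficient for a zero set but not necessary. The closest earlier result known to us is due to Pau and Pel\'aez \cite{PP}. They characterized zero sets by \eqref{small} when $0<\alpha<1$, $f$ is outer, and $\sum(1-|z_n|)\delta_{z_n}$ is assumed to be a Carleson measure for $H^2$. We do not assume even the Blaschke condition; deriving it in an invariant form is the central step. We also cover the classical Dirichlet space, where the logarithmic kernel needs a further argument. Recent work on zero sets includes \cite{HR} and \cite{BEK}. The criterion in \cite{BEK} holds for all sequences and is of a different kind, being stated through the extremal functions of the initial segments of the sequence. Two of our tools, powers of a multiplier in Carleson's formula and kernels of harmonically weighted spaces, also appear there.

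\section{Auxiliary results}

Below $dA$ is normalized area measure on the unit disk $\D$, $|I|$ is normalized length on the circle, and $P$ is the Poisson integral. Positive constants $c,C$ may change from line to line.

\begin{definition}
For real $\alpha$, the space $D_\alpha$ consists of the analytic functions $f=\sum\hat f_jz^j$ on $\D$ with
\[
\|f\|_\alpha^2=\sum_{j\ge0}(j+1)^{1-\alpha}|\hat f_j|^2<\infty .
\]
A sequence is a \emph{zero set} for $D_\alpha$ if a nonzero function of the space vanishes on it. Otherwise it is a \emph{uniqueness set}.
\end{definition}

Thus $D_0$ is the Dirichlet space and $D_1=H^2$. For $\alpha\ge0$,
\[
\|f\|_\alpha^2\asymp|f(0)|^2+\En_\alpha(f),\qquad \En_\alpha(f)=\int_\D|f'|^2(1-|z|^2)^\alpha dA .
\]
The reproducing kernel is $K_\alpha(z,a)=\sum(j+1)^{\alpha-1}(\bar az)^j$, and we write $K_\alpha(z)=K_\alpha(z,z)$. This is comparable to $(1-|z|)^{-\alpha}$ for $\alpha>0$, to $\log\frac e{1-|z|}$ for $\alpha=0$, and to $1$ for $\alpha<0$. Put
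\[
\tau_a(z)=\frac{a-z}{1-\bar az},\qquad p(a,z)=1-|\tau_a(z)|^2=\frac{(1-|a|^2)(1-|z|^2)}{|1-\bar az|^2}.
\]

\begin{definition}
A sequence $\{z_n\}\subset\D$ is \emph{$\delta$-separated} if $|\tau_{z_n}(z_k)|\ge\delta$ for $n\ne k$. It is \emph{separated} if this holds for some $\delta>0$.
\end{definition}

We use some standard properties of the hyperbolic disks $\Delta(a)=\{z:p(a,z)>1/200\}$. For $z\in\Delta(a)$ we have $1-|z|\asymp|1-\bar az|\asymp1-|a|$, and $p(z,w)\asymp p(a,w)$ uniformly in $w$. Disks with $\delta$-separated centers overlap at most $C(\delta)$ times. In particular $\sum(1-|z_n|)^2<\infty$ for every separated sequence. For analytic $f$,
\begin{equation}\label{osc}
|f(b)-f(a)|^2\le C\int_{\Delta(a)}|f'|^2dA
\end{equation}
whenever $|a-b|\le10\min(1-|a|,1-|b|)$.

For $g\in H^2$ we have
\begin{equation}\label{garsia}
P[|g|^2](a)\le|g(a)|^2+2\int_\D|g'(z)|^2p(a,z)\,dA(z).
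\end{equation}
For $a=0$ this follows from the Taylor expansion, and in general by composition with $\tau_a$. Finally, if $g\in D_0$ and $B$ is the Blaschke product with zeros $z_n$, then Carleson's formula \cite{C} gives
\begin{equation}\label{carleson}
\En_0(Bg)=\En_0(g)+\sum_nP[|g|^2](z_n).
\end{equation}

The first lemma is an instance of the factorization method of Aleman, Hartz, McCarthy and Richter \cite{AHMR}. The facts about kernels used in its proof can be found in \cite{AM}.

\begin{lemma}\label{mult}
Let $0\le\alpha<1$, and let $\nu$ be a positive measure on $\D$ with $D_\alpha\cap L^2(\nu)\ne\{0\}$. Then there is an analytic function $\phi\not\equiv0$, $|\phi|\le1$, such that for all $h\in D_\alpha$
\begin{equation}\label{multineq}
\int_\D|h\phi'|^2(1-|z|^2)^\alpha dA+\int_\D|h\phi|^2d\nu\le C\|h\|_\alpha^2 .
\end{equation}
\end{lemma}

\begin{proof}
The Hilbert space $H=D_\alpha\cap L^2(\nu)$, with $\|f\|_H^2=\|f\|_\alpha^2+\int|f|^2d\nu$, has a reproducing kernel $\kappa\not\equiv0$. The coefficients of $K_\alpha$ are logarithmically convex. By Kaluza's lemma there are monomials $b_j$ such that
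\[
1/K_\alpha(z,w)=1-\sum_{j\ge1}b_j(z)\overline{b_j(w)} .
\]
The quotient of a reproducing kernel by $K_\alpha$ is therefore positive definite exactly when $\|\sum b_jh_j\|^2\le\sum\|h_j\|^2$ for all finite families in the corresponding space. This inequality holds in $D_\alpha$, where the quotient is $1$. It holds in $L^2(\nu)$ because $\sum|b_j|^2\le1$. Hence it holds in $H$, and $q=\kappa/K_\alpha$ is positive definite.

Choose $a$ with $q(a,a)>0$ and put $\phi=q(\cdot,a)/\sqrt{q(a,a)}$. The kernel $q(z,w)-\phi(z)\overline{\phi(w)}$ is positive definite. By Schur's theorem so is its product with $K_\alpha$, which means that $\|\phi h\|_H\le\|h\|_\alpha$. In particular $\phi$ is a contractive multiplier of $D_\alpha$, so $|\phi|\le1$. Now \eqref{multineq} follows from $h\phi'=(h\phi)'-h'\phi$.
\end{proof}

The next lemma extends Jensen's estimate from the zeros of $f$ to points where $f$ is only small.

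\begin{lemma}\label{jensen}
Let $0\le\alpha<1$, let $\{z_n\}$ be $\delta$-separated, and let $f$ be analytic with $|f|\le1$ and $f(0)\ne0$. Put
\[
Q=\En_\alpha(f)+\sum_n(1-|z_n|)^\alpha|f(z_n)|^2 .
\]
Then
\[
\sum_n(1-|z_n|)\le C(\alpha,\delta)\Big(1+Q+\log\frac1{|f(0)|}\Big).
\]
\end{lemma}

\begin{proof}
There are at most $C$ points with $|z_n|<1/2$. For $k\ge1$ let $r_k=1-2^{-k}$ and $J_k=\{n:r_k\le|z_n|<r_{k+1}\}$. For $n\in J_k$ let $I_n$ be the arc centered at $z_n/|z_n|$ with $|I_n|=2^{-k}$, and let $M_n$ be the mean of $|f|^2$ over $I_n$. For fixed $k$ these arcs have bounded overlap. On $I_n$ write
\[
f(\zeta)=f(z_n)+\big(f(r_k\zeta)-f(z_n)\big)+\big(f(\zeta)-f(r_k\zeta)\big).
\]
Apply \eqref{osc} to the second term and Parseval's identity to the third. Since $0\le\alpha<1$, we obtain
\[
\sum_k2^{-k\alpha}\sum_{n\in J_k}M_n\le CQ+C\sum_j|\hat f_j|^2\sum_k2^{k(1-\alpha)}\min(1,j^24^{-k})\le CQ .
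\]

If $n\in J_k$ and $M_n>2^{-k(1-\alpha)}$, then $1-|z_n|\le2^{-k\alpha}M_n$. Such points therefore contribute at most $CQ$. For any other $n\in J_k$ we have $|f|^2\le2^{1-k(1-\alpha)}$ on at least half of $I_n$. These points contribute at most
\[
C\sum_k\big|\{\zeta:|f(\zeta)|^2\le2^{1-k(1-\alpha)}\}\big|\le C\int_{|\zeta|=1}\log\frac2{|f|^2}\,|d\zeta|\le C\log\frac2{|f(0)|^2}.\qedhere
\]
\end{proof}

We also need a Hardy-type inequality of a familiar kind.

\begin{lemma}\label{hardy}
Let $0<\alpha<1$. For all analytic $g$ and all $a\in\D$,
\begin{multline*}
\int_\D|g|^2p(a,z)(1-|z|^2)^{\alpha-2}dA\\
\le C(1-|a|)^\alpha|g(a)|^2+C\int_\D|g'|^2p(a,z)(1-|z|^2)^\alpha dA,
\end{multline*}
where $C$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
Put $h=g/(1-\bar az)$ and $W=(1-|z|^2)^{\alpha+1}|1-\bar az|^{-2}$. Let $\|\cdot\|_W$ be the norm of $L^2(W\,dA)$. Comparing Taylor coefficients, and then using $h'=(g'+\bar ah)/(1-\bar az)$, we get
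\begin{align*}
\int|h|^2(1-|z|^2)^{\alpha-1}dA&\le C\int(|h|^2+|h'|^2)(1-|z|^2)^{\alpha+1}dA\\
&\le C\|h\|_W^2+C\|g'\|_W^2 .
\end{align*}
The lemma will follow, on multiplying by $1-|a|^2$, from the estimate
\begin{equation}\label{hW}
\|h\|_W^2\le C(1-|a|)^{\alpha-1}|g(a)|^2+C\|g'\|_W^2 .
\end{equation}

Let $M$ be the maximum of $|g|$ on $U=\{w:|w-a|\le(1-|a|)/2\}$. By \eqref{osc},
\[
M^2\le2|g(a)|^2+C(1-|a|)^{1-\alpha}\|g'\|_W^2 .
\]
With $w_t=a+t(z-a)$ we have
\[
|h(z)|\le\frac M{|1-\bar az|}+\int_0^1\mathbf 1_{\{w_t\notin U\}}|g'(w_t)|\,dt .
\]
The standard estimate $\int(1-|z|^2)^{\alpha+1}|1-\bar az|^{-4}dA\le C(1-|a|)^{\alpha-1}$ takes care of the first term.

If $w_t\notin U$, then $|1-\bar aw_t|\le5|w_t-a|\le5t|1-\bar az|$. Also $1-|w_t|^2\ge t(1-|z|^2)$ by concavity. Thus $W(z)\le25t^{1-\alpha}W(w_t)$. By a change of variables and Minkowski's inequality, the norm of the second term is at most $5\|g'\|_W\int_0^1t^{-(1+\alpha)/2}dt$. This proves \eqref{hW}.
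\end{proof}

For $z\ne0$ we write $z^{(j)}=\big(1-2^j(1-|z|)\big)z/|z|$. The last lemma combines the Shapiro--Shields argument with a case of the kernel estimate of \cite{EEK}, which we verify directly.

\begin{lemma}\label{pick}
Let $u$ be positive and harmonic in $\D$. Suppose that the integers $\ell_n\ge0$ satisfy $2^{\ell_n}(1-|z_n|)\le1/2$, that $u(z_n^{(j)})\le M_n$ for $0\le j\le\ell_n$, and that
\[
\sum_n\Big(\frac{M_n}{\ell_n+1}+2^{\ell_n}(1-|z_n|)\Big)<\infty .
\]
Then there is an analytic $h\not\equiv0$, vanishing at all $z_n$, with $|h|\le1$ and $\int|h'|^2u\,dA<\infty$.
\end{lemma}

\begin{proof}
Let $K^u$ be the reproducing kernel for the norm $\|F\|_u^2=\|F\|_{H^2}^2+\int|F'|^2u\,dA$. Fix $n$, write $a_j=z_n^{(j)}$ and $y_j=1-|a_j|$, and put
\[
F(w)=\sum_{j=0}^{\ell_n}\frac{1-|a_j|^2}{1-\bar a_jw}.
\]
Then $F(z_n)\ge\ell_n+1$, $\|F\|_{H^2}^2\le Cy_{\ell_n}$ and $|F'|\le\sum|\tau_{a_j}'|$.

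We have $|\tau'_{a_j}(w)|\asymp y_j/(y_j+s)^2$, where $s=\big|w-z_n/|z_n|\big|$. These numbers are comparable to a geometric progression in each of the ranges $y_j\le s$ and $y_j>s$. So their sum is comparable to the largest of them, and $|F'|^2\le C\sum|\tau'_{a_j}|^2$. By the mean value property, $\int|\tau_a'|^2u\,dA=u(a)$. Consequently
\[
\frac1{K^u(z_n,z_n)}\le\frac{\|F\|_u^2}{F(z_n)^2}\le C\Big(\frac{M_n}{\ell_n+1}+2^{\ell_n}(1-|z_n|)\Big),
\]
and the left side is summable.

By Shimorin's theorem \cite{Sh}, $K^u$ is a complete Nevanlinna--Pick kernel. Also $K^u(\cdot,0)=1$ and $K^u(z_n,z_n)>1$. The two-point Pick condition gives contractive multipliers $\psi_n$ with
\[
\psi_n(z_n)=0,\qquad\psi_n(0)=\big(1-1/K^u(z_n,z_n)\big)^{1/2}.
\]
The products $\psi_1\cdots\psi_N$ have modulus and norm at most $1$, and their values at $0$ stay away from zero. Take for $h$ a locally uniform limit of a subsequence.
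\end{proof}

\section{Uniqueness theorem for Dirichlet-type spaces}

\begin{theorem}\label{main}
Let $\alpha<1$ and let $\{z_n\}$ be separated. Suppose that $f\in D_\alpha$, $f\not\equiv0$, and
\[
\sum_n\frac{|f(z_n)|^2}{K_\alpha(z_n)}<\infty .
\]
Then some bounded nonzero function in $D_\alpha$ vanishes at every $z_n$. Consequently, on a separated uniqueness set, condition \eqref{small} implies $f\equiv0$.
\end{theorem}

\begin{proof}
\emph{Step 1.} We first obtain the conclusion for $0\le\alpha<1$ under the assumption
\begin{equation}\label{power}
\sum_n(1-|z_n|)^\alpha|f(z_n)|^2<\infty .
\end{equation}
For $0<\alpha<1$ this is the hypothesis of the theorem.

Take $\phi$ from Lemma \ref{mult} for $\nu=\sum(1-|z_n|^2)^\alpha\delta_{z_n}$. The functions $(1-|a|^2)^{\alpha/2}(1-\bar az)^{-\alpha}$, $a\in\D$, are bounded in $D_\alpha$. Substituting them in \eqref{multineq} gives
\[
\int_\D|\phi'(z)|^2p(a,z)^\alpha dA(z)+\sum_n|\phi(z_n)|^2p(a,z_n)^\alpha\le C,\qquad a\in\D .
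\]
The integral equals $\En_\alpha(\phi\circ\tau_a)$. So Lemma \ref{jensen} applies to the function $\phi\circ\tau_a$ and the points $\tau_a(z_n)$, with the same $\delta$ and with $Q$ bounded independently of $a$. Whenever $\phi(a)\ne0$, it yields
\[
T(a):=\sum_np(a,z_n)\le C\Big(1+\log\frac1{|\phi(a)|}\Big).
\]
Hence $\{z_n\}$ is a Blaschke sequence and $|\phi|^2T$ is bounded. Let $B$ be the Blaschke product with zeros $z_n$, and let $g=\phi^2$. Since $|g'|^2T\le C|\phi'|^2$, we have
\begin{equation}\label{key}
\sum_n\Big((1-|z_n|)^\alpha|g(z_n)|^2+\int_\D|g'|^2p(z_n,z)(1-|z|^2)^\alpha dA\Big)<\infty .
\end{equation}

If $\alpha=0$, then \eqref{garsia}, \eqref{carleson} and \eqref{key} show that $Bg\in D_0$. If $\alpha>0$, we use $(1-|z|^2)|B'|\le\min(1,T)$, which gives
\[
\int|gB'|^2(1-|z|^2)^\alpha dA\le\sum_n\int|g|^2p(z_n,z)(1-|z|^2)^{\alpha-2}dA .
\]
This is finite by Lemma \ref{hardy} and \eqref{key}, so again $Bg\in D_\alpha$. In both cases $Bg$ is the required function.

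\medskip
\emph{Step 2.} Let $\alpha=0$, and put $L_n=\log_2\frac1{1-|z_n|}$. Finitely many zeros can be supplied by a polynomial factor, so we may assume that all $L_n$ exceed a large absolute constant. Then $K_0(z_n)\asymp L_n$. Take $\phi$ from Lemma \ref{mult} for $\nu=\sum\delta_{z_n}/K_0(z_n)$, and set
\[
t_n=|\phi(z_n)|,\qquad\Gamma_n=\bigcup_{0\le j\le L_n/2}\Delta(z_n^{(j)}).
\]
By \eqref{multineq} with $h=1$, we have $\sum t_n^2/L_n<\infty$.

If $z\in\Gamma_n$, then $1-|z|\ge c2^{-L_n}$ and $|1-\bar zz_n|\le C2^{-L_n/2}$. Since $K_0(w,z)=\frac1{\bar zw}\log\frac1{1-\bar zw}$, it follows that
\[
|K_0(z_n,z)|^2\ge cL_n^2\ge cK_0(z_n)K_0(z).
\]
Thus \eqref{multineq} with $h=K_0(\cdot,z)/\sqrt{K_0(z)}$ gives
\begin{equation}\label{overlap}
\sum_{n:\,z\in\Gamma_n}t_n^2\le C,\qquad z\in\D .
\end{equation}

Put $g=\phi^2$, $u=P[|g|^2]$ and $G(a)=\int|g'|^2p(a,z)\,dA(z)$. By the Cauchy--Schwarz inequality, $G(a)^2\le\En_0(g)\int|g'|^2p(a,z)^2dA(z)$. Moreover $\int p(a,z)^2(1-|a|^2)^{-2}dA(a)=1$. Therefore
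\[
\int_\D\frac{G(a)^2}{(1-|a|^2)^2}\,dA(a)\le\En_0(g)^2<\infty .
\]
Define
\[
\eta_n=\frac1{L_n}+\int_{\Gamma_n}\Big(|\phi'|^2+\frac{G^2}{(1-|z|^2)^2}\Big)dA .
\]
The integrand is integrable over $\D$, so \eqref{overlap} implies
\begin{equation}\label{eta}
\sum_nt_n^2\eta_n<\infty .
\end{equation}

We split the sequence in two. Over the indices with $t_n^8\le\eta_n$ we have $\sum|\phi^5(z_n)|^2<\infty$ by \eqref{eta}. Step 1, applied to $\phi^5\in D_0$, gives a bounded nonzero $F_1\in D_0$ vanishing at these points.

For the remaining indices $\eta_n<t_n^8$. Put $\ell_n=\lfloor t_n^2/(2\eta_n)\rfloor$, so that $\ell_n\le L_n/2$. Let $0\le j\le\ell_n$. By \eqref{osc} for consecutive points $z_n^{(i)}$, the bounded overlap of their disks, and the Cauchy--Schwarz inequality,
\[
|\phi(z_n^{(j)})|\le t_n+C\sqrt{j\eta_n}\le Ct_n .
\]
The function $G$ is comparable to $G(a)$ on $\Delta(a)$, so $G(z_n^{(j)})\le C\sqrt{\eta_n}\le Ct_n^4$. Now \eqref{garsia} gives $u(z_n^{(j)})\le Ct_n^4$. Also $t_n^2\eta_n\ge\eta_n^2\ge L_n^{-2}$, and hence
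\[
\frac{t_n^4}{\ell_n+1}+2^{\ell_n}(1-|z_n|)\le2t_n^2\eta_n+2^{-L_n/2}\le Ct_n^2\eta_n .
\]
By \eqref{eta}, Lemma \ref{pick} provides a function $h$ vanishing at the remaining points. Since $|h|\le1$ and $|g|^2\le u$,
\[
\En_0(gh)\le2\En_0(g)+2\int|h'|^2u\,dA<\infty .
\]
The bounded functions of $D_0$ form an algebra, so $F_1gh$ is the required function.

\medskip
\emph{Step 3.} Let $\alpha<0$. Now $\sum|f(z_n)|^2<\infty$ and $f\in D_0$, so $Z=\{z_n\}$ is a Blaschke sequence by Step 1. On the closed disk, $f$ is H\"older continuous of some order $\gamma\in(0,1/4]$. For $0<s<1$, at most $Cs^{-1/2}$ of the points satisfy $|f(z_n)|>s^\gamma$. Hence, on the unit circle,
\[
|\{\zeta:\dist(\zeta,Z)<s\}|\le Cs^{1/2}+|\{\zeta:|f(\zeta)|\le Cs^\gamma\}| .
\]
Integrate against $ds/s$. Since $\log|f|$ is integrable, so is $\log\dist(\zeta,Z)$. By a theorem of Taylor and Williams \cite{TW} (see also \cite[Theorem 1.5]{HR}), a Blaschke sequence with this property is the zero set of an analytic function all of whose derivatives are bounded. Such a function belongs to $D_\alpha$.
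\end{proof}

By multiplying the functions obtained, one extends the theorem to finite unions of separated sequences. Some separation is necessary. Indeed, take a nonzero analytic $f$, smooth up to the boundary, with zeros $1-2^{-k}$. Placing $2^k$ distinct points close enough to the $k$-th zero gives a non-Blaschke sequence with $\sum|f(z_n)|^2<\infty$.

The other two hypotheses are also exact. Part (i) below is a simple variant of the examples in \cite{SS,NRS}. Part (ii) for $w_j\equiv1$ is contained in \cite{ET}.

\begin{theorem}\label{sharp}
{\rm(i)} Let $\alpha<1$, and let $v>0$ satisfy
\[
\limsup_{r\to1}v(r)/K_\alpha(r)=\infty .
\]
Then there is a separated uniqueness set for $D_\alpha$ with $\sum1/v(|z_n|)<\infty$.

{\rm(ii)} Let $w_j\ge1$ and $\log w_j=o(\log j)$. Then there are a separated non-Blaschke sequence and a bounded analytic $f\not\equiv0$ with $\sum w_j|\hat f_j|^2<\infty$ and $\sum|f(z_n)|^2<\infty$.

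{\rm(iii)} For every $\alpha\ge1$ there are a separated uniqueness set for $D_\alpha$ and a nonzero $f\in D_\alpha$ with $\sum|f(z_n)|^2<\infty$.
\end{theorem}

\begin{proof}
(i) Since $(1-r)K_\alpha(r)\to0$, we can choose $r_k\ge1/2$ with $1-r_{k+1}\le(1-r_k)/2$,
\[
v(r_k)\ge k^3K_\alpha(r_k),\qquad N_k:=\lceil kK_\alpha(r_k)\rceil\le(1-r_k)^{-1}.
\]
The points $r_ke^{2\pi il/N_k}$, $0\le l<N_k$, are separated, and $\sum N_k/v(r_k)<\infty$. If $f\in D_\alpha$ vanishes at them, then $\sum_{m\ge0}\hat f_{j+mN_k}r_k^{mN_k}=0$ for $j<N_k$. The terms of the series for $K_\alpha(r_k)$ decrease, so
\[
|\hat f_j|^2\le\|f\|_\alpha^2\sum_{m\ge1}(mN_k+1)^{\alpha-1}r_k^{2mN_k}\le\|f\|_\alpha^2\frac{K_\alpha(r_k)}{N_k}\le\frac{\|f\|_\alpha^2}k .
\]
Letting $k\to\infty$ gives $f\equiv0$.

\medskip
(ii) Put
\[
\theta_n=\log_2\Big(n^2\max_{j<16^n}w_j\Big),\qquad\varepsilon_n=\min\Big(1,\sup_{i\ge n}\frac{\theta_i}i\Big),\qquad\lambda_n=\sum_{i=1}^n\varepsilon_i .
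\]
Then $\lambda_n\le n$, $\lambda_n=o(n)$, and $\lambda_n\ge\theta_n$ for large $n$. Choose integers $0=m_0<m_1<\dots$ such that $n_k=2^{m_k}$ satisfies $n_{k-1}+m_k\le n_k/2$ and $\lambda_{n_k}\le2^{-k}n_k$.

Let $E$ consist of the points $e^{2\pi ix}$, where $x=\sum_{j\ge1}x_j2^{-j}$, $x_j\in\{0,1\}$, and
\[
x_j=0\quad\text{whenever }n_{k-1}<j\le n_{k-1}+m_k-m_{k-1}\text{ for some }k .
\]
Let $\sigma$ be the probability measure on $E$ for which the other digits are independent and uniform. Let $E_n\subset E$ be the finite set given by $x_j=0$ for all $j>n$. For $n_{k-1}<n\le n_k$,
\[
d_n:=2^{-n}\#E_n=\max\big(1/n_k,\ 2^{n_{k-1}-n}/n_{k-1}\big).
\]
Thus $\sum\varepsilon_nd_n\le1+\sum_k(\lambda_{n_k}/n_k+1/n_{k-1})<\infty$, and the measure
\[
\mu=\sigma+\sum_n\varepsilon_n2^{-n}\sum_{\zeta\in E_n}\delta_{(1-2^{-n})\zeta}
\]
is finite. With a large absolute constant $A$, define
\[
f(z)=\exp\Big(-A\int\frac{1+\bar az}{1-\bar az}\,d\mu(a)\Big).
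\]
The real part of the integrand is $(1-|az|^2)/|1-\bar az|^2$, so $0<|f|\le1$.

Our sequence consists of the points $z=(1-2^{-n})\zeta$ with $\zeta\in E_n$, $n_k/2<n\le n_k$, $k\ge1$. It is separated. For these $n$ we have $d_n=1/n_k$, so each $k$ contributes $1/2$ to the Blaschke sum. The $\sigma$-measure of the points within $2\pi2^{-n}$ of $\zeta$ is at least $n_k2^{-n}$. Hence $|f(z)|\le e^{-cAn_k}\le1-|z|$, and the values of $f$ on the sequence are square summable.

Next suppose that $z\in\D$ and $\dist(z,E)\le2^{1-n}$. For every $i\le n$, some atom on the circle $|a|=1-2^{-i}$ lies within $C2^{-i}$ of $z$. It contributes at least $c\varepsilon_i$ to the real part of the integral. Thus $|f(z)|\le2^{-\lambda_n}$.

Now let $|z|=1-16^{-n}$. If $\dist(z,E)\le2^{-n}$, Cauchy's estimate gives $|f'(z)|\le16^n2^{-\lambda_n}$. Otherwise $|1-\bar az|\ge2^{-n-1}$ on the support of $\mu$, and $|f'(z)|\le C4^n\le C16^n2^{-\lambda_n}$. By Parseval's identity,
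\[
\sum_{16^{n-1}\le j<16^n}w_j|\hat f_j|^2\le C4^{-\lambda_n}2^{\theta_n}n^{-2}\le Cn^{-2}.
\]

\medskip
(iii) The case $\alpha=1$ is contained in (ii). For $\alpha>1$, $D_\alpha$ is the Bergman space with weight $(1-|z|)^{\alpha-2}$. Put $n_k=2^k$ and $N_k=2^{n_k}$ for $k\ge1$. Then
\[
\sum_kn_kr^{N_k}\le2\sum_nr^{2^n}\le C_0\log\frac e{1-r}.
\]
Fix $\gamma>0$ with $2\gamma C_0<\alpha-1$. For $0<s<1$ let
\[
q(w)=\frac{sw}{1-sw},\qquad f(z)=\exp\Big(-\gamma\sum_kn_kq(z^{N_k})\Big).
\]
Since $\operatorname{Re}q(w)\ge-|w|$, we have $|f(z)|\le C(1-|z|)^{-\gamma C_0}$, so $f\in D_\alpha$.

Take $s$ so close to $1$ that $\operatorname{Re}q\ge4C_0+3/\gamma$ in a neighborhood $U$ of $1$. If $z^{N_k}\in U$ and $N_k^{-3}\le1-|z|\le N_k^{-2}$, then $|f(z)|\le e^{-3n_k}\le1-|z|$. For large $k$, such points fill at least a fixed proportion of each circle in this range. Therefore the set $\Omega=\{z:|f(z)|\le1-|z|\}$ satisfies
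\[
\int_{\Omega\cap\{1-|z|\ge N_k^{-3}\}}\frac{dA}{1-|z|}\ge cn_k .
\]
Let $\{z_n\}$ be a maximal $\delta$-separated subset of $\Omega$, with $\delta\le1/4$. Then $\sum|f(z_n)|^2<\infty$. The disks $\{|\tau_{z_n}|<\delta\}$ cover $\Omega$, so for large $k$
\[
\sum_{1-|z_n|\ge N_k^{-3}/2}(1-|z_n|)\ge c\delta^{-2}n_k,
\]
with $c$ independent of $\delta$.

Suppose that a nonzero $F\in D_\alpha$ vanishes at these points. Since $|F(z)|\le C(1-|z|)^{-\alpha/2}$, Jensen's formula on the circle $|z|=1-N_k^{-3}/4$ bounds the last sum by $3\alpha n_k+C(F)$. This is impossible if $\delta$ was chosen with $c\delta^{-2}>3\alpha$.
\end{proof}

\section{De-noising problem for Dirichlet-type spaces}

Suppose that $f\in D_\alpha$ is unknown and that we observe
\[
X_n=f(z_n)+\xi_n,\qquad n=1,2,\dots
\]
We want a single rule which, whatever $f$ is, restores it from $\{X_n\}$ with probability one. For this the distributions of $\{X_n\}$ corresponding to different functions must be mutually singular. We recall the Gaussian case of Kakutani's theorem \cite{K}.

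\begin{theorem}[Kakutani]
Let $\xi_n$ be independent, rotation invariant complex Gaussian variables with variances $v_n>0$. The distributions of $\{\xi_n\}$ and $\{b_n+\xi_n\}$ are equivalent if $\sum|b_n|^2/v_n<\infty$, and mutually singular otherwise.
\end{theorem}

Theorem \ref{sharp} thus gives separated uniqueness sets on which de-noising is impossible. In case (i), the constants $0$ and $1$ cannot be distinguished with probability one under Gaussian errors of variances $v(|z_n|)$. In cases (ii) and (iii), the same holds for $0$ and $f$ under Gaussian errors of variance one. In view of (i), the following bound on the variances is the largest radial one that can be allowed.

\begin{definition}
The errors $\xi_n$ are \emph{admissible} for $D_\alpha$ if they are uncorrelated, have mean zero, and satisfy $\mathbf E|\xi_n|^2\le VK_\alpha(z_n)$ for some $V<\infty$.
\end{definition}

Since $K_\alpha\ge1$, independent identically distributed errors with mean zero and finite variance are admissible. The passage from a uniqueness theorem to approximation with bounds on the coefficients, used in the next proof, is the duality of \cite{Kh}.

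\begin{theorem}\label{denoise}
Let $\alpha<1$ and let $\{z_n\}$ be separated. The following are equivalent.
\begin{enumerate}
\item[(a)] $\{z_n\}$ is a uniqueness set for $D_\alpha$.
\item[(b)] There are polynomials $R_{m,n}$, depending only on $\alpha$ and on the sequence, with only finitely many nonzero for each $m$, such that for every $f\in D_\alpha$ and all admissible errors
\[
\lim_{m\to\infty}\Big\|f-\sum_nX_nR_{m,n}\Big\|_\alpha=0\quad\text{with probability one.}
\]
\item[(c)] For independent identically distributed errors with any fixed distribution, different functions in $D_\alpha$ give mutually singular distributions of $\{X_n\}$.
\end{enumerate}
If these conditions fail, then two different bounded functions in $D_\alpha$ give identical observations.
\end{theorem}

\begin{proof}
If (a) fails, Theorem \ref{main} gives a bounded nonzero function in $D_\alpha$ vanishing on the sequence. This proves the last assertion, and shows that each of (b) and (c) implies (a).

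Assume (a). In $D_\alpha\oplus\ell^2$ consider the vectors
\[
\big(K_\alpha(\cdot,z_n),\ \sqrt{K_\alpha(z_n)}\,\mathbf e_n\big),\qquad n\ge1,
\]
where $\{\mathbf e_n\}$ is the standard basis of $\ell^2$. If $(F,d)$ is orthogonal to all of them, then $F(z_n)/\sqrt{K_\alpha(z_n)}=-d_n$. By Theorem \ref{main}, $F=0$, and then $d=0$. So these vectors span a dense subspace.

Let $e_j=(j+1)^{(\alpha-1)/2}z^j$, $j\ge0$, be the standard orthonormal basis of $D_\alpha$. Approximating $(e_j,0)$, choose for $0\le j<m$ finitely supported sequences $\{c_n^{m,j}\}_n$ such that
\[
\Big\|e_j-\sum_n\overline{c_n^{m,j}}K_\alpha(\cdot,z_n)\Big\|_\alpha^2+\sum_n|c_n^{m,j}|^2K_\alpha(z_n)\le4^{-m}.
\]
The first term controls the bias of $\sum_nc_n^{m,j}X_n$ as an estimate of $\langle f,e_j\rangle$, and the second controls its variance. Hence
\[
\mathbf E\Big|\sum_nc_n^{m,j}X_n-\langle f,e_j\rangle\Big|^2\le4^{-m}\big(\|f\|_\alpha^2+V\big).
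\]
With $R_{m,n}=\sum_{j<m}c_n^{m,j}e_j$ we obtain
\[
\mathbf E\sum_m\Big\|\sum_nX_nR_{m,n}-\sum_{j<m}\langle f,e_j\rangle e_j\Big\|_\alpha^2\le\big(\|f\|_\alpha^2+V\big)\sum_mm4^{-m}<\infty .
\]
The terms of the series on the left therefore tend to zero with probability one. This proves (b).

Finally, let $f\ne g$ belong to $D_\alpha$. Since $K_\alpha\ge1$, Theorem \ref{main} gives $\sum|f(z_n)-g(z_n)|^2=\infty$. By Shepp's theorem \cite{S}, a sequence of independent identically distributed real variables and its translate by a sequence outside $\ell^2$ have mutually singular distributions. Applying this to the real or to the imaginary parts proves (c).
\end{proof}

In particular, for $\alpha<1$ admissible noise can be removed on any sequence that contains a separated non-Blaschke subsequence. An example is
\[
(1-2^{-j})e^{il2^{-j}},\qquad j\ge1,\quad0\le l\le2^j/j .
\]
These points converge to $1$, so no condition on the Hausdorff content of the limit set is necessary.

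\end{document}
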